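\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zi}{\mathbb{Z}}
\newcommand{\uS}{\mathbb{S}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\nint}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Resonance-Locking Governor for Constrained Recovery from Fast Tumbling on $SO(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter asks from which fast tumbles a torque-limited rigid body can be stopped without violating attitude constraints, and whether optimization is needed to do so.
The body is fully actuated, its inertia is known and not spherical, and its initial momentum direction is bounded away from the principal axes and the separatrices.
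Let $N$ be the normalized ratio of the squared angular momentum to the torque limit.
We construct an explicit governor that steers the tumble onto a periodic orbit, selected by a continued fraction, and then brakes.
It measures only the angular velocity and is not told the constraints.
Nevertheless, for large $N$ and arbitrary static attitude constraints, it is safe whenever some admissible torque is safe with an angular margin $CN^{-1/3}$, and its stopping time is asymptotically minimal.
No controller that is unaware of the constraints can guarantee a margin of smaller order.
For one narrow keep-out cone of half-angle $\theta\ge N^{-1/2}$, and a random tumble from a compact nondegenerate family that threatens the cone, the odds against safe recovery are of order $(N\theta^3)^{1/2}$.
As $N\theta^3$ tends to zero or to infinity, the governor recovers a fraction tending to one of the recoverable tumbles in the family, whereas minimum-time braking recovers a fraction $O(N^{-1/2})$.
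\end{abstract}

\section{INTRODUCTION}
A spacecraft that has been set tumbling must be stopped with limited torque, and its instruments must stay away from the Sun in the meantime.
The states from which some input respects the constraints form the viability kernel \cite{aubin}.
This set contains the domain of every safe controller, so it is the natural yardstick for controllers that avoid online optimization.

Explicit Reference Governors (ERGs) for attitude control \cite{nicotra,nakano23} certify safety with Lyapunov sublevel sets around equilibria.
Backup control barrier functions enlarge such sets by the states that given controllers return to them; in general this yields only an inner approximation of the kernel \cite{ong}.
The damping feedback of \cite{sawant} accepts every initial velocity, but its input is not subject to a prescribed limit.
Hamilton--Jacobi methods \cite{mitchell} approximate the kernel on a bounded grid, which here is six-dimensional.
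We know of no explicit attitude controller that has been shown to approach the kernel at high spin rates.

Nakano, Suzuki, Ohashi, Chikami, and Otabe \cite{nakano26} recently established convergence of the full ERG cascade on $SO(3)$ for almost all initial attitudes, using periodic event-triggering.
The initial angular velocity $\omega_0$ is far more restricted.
For inertia $J$ and torque limit $\tau_{\max}$, measure it by the \emph{spin number}
\begin{equation}\label{eq:N}
N:=\frac{\|J\omega_0\|^2}{\lambda_{\max}(J)\,\tau_{\max}},
\end{equation}
which is comparable to the number of turns made during a minimum-time stop.
For any choice of gains, the hypothesis of \cite{nakano26} forces $N\le4$ (Remark~\ref{rem:erg}), while the kernel can contain states with arbitrarily large $N$.
It remains to describe this part of the kernel and to decide how much of it can be recovered without optimization.

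We answer both questions for large $N$, for a known non-spherical inertia and momentum directions bounded away from the principal axes and the separatrices.
The proposed Resonance-Locking Governor (RLG) uses a periodic torque-free motion as its reference, in place of an equilibrium.
Theorem~\ref{thm:main} shows that, up to an error $O(N^{-1/3})$, \emph{every attitude visited by the RLG is also visited under every other admissible input}.
One controller is therefore nearly as safe as possible for all static attitude constraints at once.
The reason is that a free tumble moves on a two-dimensional torus.
Its drift across the nearby closed orbits has a single degree of freedom, and the best that any input can do is to arrest this drift at once.
Theorem~\ref{thm:odds} locates the critical spin number $N\approx\theta^{-3}$ for a narrow cone of half-angle $\theta$, and Theorem~\ref{thm:sharp} shows that the exponent $1/3$ cannot be improved without knowledge of the constraints.

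Several ingredients are known.
The description of torque-free motion is classical \cite{landau,montgomery}, and so is minimum-time braking \cite{athans}.
Separating a path from its timing by a change of time is used in \cite{hollerbach} and is a key step of \cite{nakano26}.
Torque-free arcs serve as planning primitives in \cite{maclean}, and steering onto periodic orbits with small inputs is the idea of \cite{ogy}.
The statistics of hitting small targets under uncontrolled linear and integrable flows are studied in \cite{bgw,dms}; the Dirichlet estimate in Step~1 of the proof of Theorem~\ref{thm:odds} is of this type.
A critical speed for flight among random obstacles appears in \cite{karaman}.

\subsection*{Notation and Preliminaries:}
We write $\hat u w=u\times w$, and $e_1,e_2,e_3$ for the standard basis of $\R^3$.
The distance $d(R,R')$ on $SO(3)$ is the rotation angle of $R^\top R'$.
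It is bi-invariant, and $\angle(Rb,R'b)\le d(R,R')$ for every $b$ in the unit sphere $\uS^2$.
The rotation by $y$ turns about $e_3$ is $Z(y):=\exp(2\pi y\hat e_3)$, and $\nint{y}$ is the distance from $y$ to the nearest integer.

Two facts about fractions are needed.
First, for real numbers $\rho$ and $H\ge1$, the last continued-fraction convergent $p/q$ of $\rho$ with $q\le H$ is a reduced fraction satisfying Dirichlet's bound \cite{hardy}
\begin{equation}\label{eq:dirichlet}
1\le q\le H,\qquad |q\rho-p|<1/H .
\end{equation}
Second, a fixed interval $I$ contains $(3|I|/\pi^2+o(1))H^2$ reduced fractions with denominator at most $H$, as $H\to\infty$ \cite{niederreiter}.

\section{PROBLEM STATEMENT}
The attitude $R\in SO(3)$ and the body angular velocity $\omega\in\R^3$ obey
\begin{equation}\label{eq:plant}
\dot R=R\hat\omega,\qquad J\dot\omega=J\omega\times\omega+\tau ,
\end{equation}
with initial state $(R_0,\omega_0)$.
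The symmetric positive-definite matrix $J$ is known and is not a multiple of the identity.
An input is \emph{admissible} if it is measurable and $\|\tau(t)\|\le\tau_{\max}$ for all $t\ge0$.

Given a set $\mathcal C\subset SO(3)$ of permitted attitudes, a motion is \emph{safe} if $R(t)\in\mathcal C$ for all $t\ge0$.
It is \emph{safe with margin $\delta$} if $\mathcal C$ always contains the closed ball of radius $\delta$ about $R(t)$.
No regularity of $\mathcal C$ is assumed, so any number of overlapping keep-in and keep-out regions is allowed.
The basic example is the keep-out cone
\begin{equation}\label{eq:cone}
\angle(a,Rb)\ge\theta ,
\end{equation}
where $a\in\uS^2$ is an inertial direction and $b\in\uS^2$ is a body axis.
This is the pointing constraint of \cite{nakano26}, with $a=-a_c$ and $\theta=\pi-\theta_c$ in their notation.

A state is \emph{viable} if some admissible input produces a safe motion from it.
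It is \emph{recoverable} if, in addition, this motion can be chosen to come to rest in finite time.
The control objective is to recover as many viable states as possible.

\begin{rem}\label{rem:erg}
The governor of \cite{nakano26} requires $\frac12\omega_0^\top J\omega_0\le\Gamma$.
Here $\Gamma<2k_p$, where $k_p$ is the proportional gain, and the torque limit must hold on the Lyapunov sublevel set $\{V\le\Gamma\}$.
At rest with error angle $\vartheta\le\pi/2$, one has $\|\tau\|=k_p\sin\vartheta$ and $V=k_p(1-\cos\vartheta)\le\|\tau\|^2/k_p$.
Thus $\Gamma\le\tau_{\max}^2/k_p$ if $k_p>\tau_{\max}$.
In all cases $\Gamma\le2\tau_{\max}$, which gives $N\le4$.
Once a tumble has been stopped, that governor can complete the reorientation, provided the rest attitude lies in the domain of its navigation field.
\end{rem}

From now on, units are chosen so that $\tau_{\max}=\lambda_{\max}(J)=1$.
Then $N=\|J\omega_0\|^2$, and we set
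\[
T:=N^{1/3}.
\]

\section{CONTROL ARCHITECTURE}
The controller is built from two inputs.
A \emph{steering input} changes the shape of the tumble at constant momentum magnitude, and a \emph{braking input} reduces the magnitude without changing the attitude path.
To separate the two effects, let
\[
h:=\|J\omega\|,\qquad m:=J\omega/h,\qquad E:=m^\top J^{-1}m,
\]
and rescale time by $ds=h\,dt$.
While $h>0$, system \eqref{eq:plant} becomes
\begin{equation}\label{eq:scaled}
\begin{gathered}
\frac{dR}{ds}=R\,(J^{-1}m)^\wedge,\qquad
\frac{dm}{ds}=m\times J^{-1}m+v,\\
\frac{d(h^2)}{ds}=2m^\top\tau,\qquad
v:=\frac{\tau-(m^\top\tau)m}{h^2}.
\end{gathered}
\end{equation}

\subsection{Torque-Free Motion}
A direction $m\in\uS^2$ is \emph{regular} if $E$ is not an eigenvalue of $J^{-1}$.
This excludes exactly the principal axes and the separatrices, which form a null set.
Each component of the regular set is an annulus of closed level curves of $E$, called polhodes.

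\begin{lem}\label{lem:free}
Each component has smooth coordinates $(\rho,\xi)$, where $\xi\in\R/\Zi$ and $\rho=\rho(E)$ satisfies $\rho'(E)\ne0$, with the following property.
There are smooth maps $\Pi(E)>0$ and $Q(\rho,\xi)\in SO(3)$, with $Qm=e_3$, such that, writing $R=XQ(\rho,\xi)$, the motions with $v=0$ are given by
\begin{equation}\label{eq:free}
\frac{d\rho}{ds}=0,\qquad \frac{d\xi}{ds}=\frac1\Pi,\qquad \frac{dX}{d\xi}=2\pi\rho\,X\hat e_3 .
\end{equation}
\end{lem}

\begin{proof}
Number the eigenvalues $j_1,j_2,j_3$ of $J^{-1}$ so that, on the component, $E$ lies strictly between $j_3$ and the interval spanned by $j_1$ and $j_2$.
Take a right-handed principal frame in which $m_3>0$ on the component.
For $v=0$ the vector $Rm$ is constant.
In 3-1-3 Euler angles $(\psi,\vartheta,\varphi)$ about this vector, $m=(\sin\vartheta\sin\varphi,\sin\vartheta\cos\varphi,\cos\vartheta)^\top$.
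With $\lambda:=j_1\sin^2\varphi+j_2\cos^2\varphi$, we have $E=\lambda\sin^2\vartheta+j_3\cos^2\vartheta$ and
\[
\frac{d\psi}{ds}=\lambda,\qquad \frac{d\varphi}{ds}=(j_3-\lambda)\cos\vartheta .
\]
Hence $(E,\varphi)$ are coordinates on the component, and $|d\varphi/ds|=W:=\sqrt{(j_3-\lambda)(E-\lambda)}>0$.
It follows that $m$ has period $\Pi$ and that $\psi$ advances by $2\pi\rho$ per period, where
\begin{equation}\label{eq:rho}
\Pi(E)=\int_0^{2\pi}\frac{d\varphi}{W},\qquad
\rho(E)=\frac1{2\pi}\int_0^{2\pi}\frac{\lambda\,d\varphi}{W}.
\end{equation}
Since $\lambda>0$ and $\partial(W^2)/\partial E=j_3-\lambda$ has constant sign, $\rho'(E)\neq0$.

Let $R^0(s)$ be a free motion, depending smoothly on $E$, that starts at $\varphi=0$ and has $R^0m=e_3$.
Put $\xi:=s/\Pi$ along it, and $Q(\rho,\xi):=Z(-\rho\xi)R^0(\Pi\xi)$.
The identity $R^0(s+\Pi)=Z(\rho)R^0(s)$ shows that $Q$ is $1$-periodic in $\xi$.
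Every free motion is a time shift and a left translate of some $R^0$, which gives \eqref{eq:free}.
\end{proof}

A free motion thus lies on a two-dimensional torus in $SO(3)$.
It closes after $q$ polhode periods if the \emph{rotation number} $\rho$ equals $p/q$, and it is dense in the torus if $\rho$ is irrational.

\subsection{Steering and Braking Inputs}
The braking input is $\tau=-m$.
It gives $v=0$ and $\dot h=-1$.
Since $\dot h\ge-1$ for every admissible input, braking stops the body in the minimum time $\sqrt N$.
The steering input is $\tau=u\nu(m)$ with $u\in[-1,1]$, where
\[
\nu(m):=\sgn(\rho')\frac{g(m)}{\|g(m)\|},\qquad g(m):=J^{-1}m-Em .
\]
It is orthogonal to $m$, so it leaves $h$ unchanged.

A \emph{band} is the part of a component on which $E$ lies in a given compact interval.
Every compact set of regular directions is covered by finitely many bands, so in the proofs we fix one band containing the initial direction $m_0$.
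The letters $c$ and $C$, and the symbol $O(\cdot)$, stand for positive constants that depend only on $J$ and the band and may differ between occurrences.
A subscript $0$ marks initial values.
We follow a controlled motion by the number of elapsed polhode periods, and define
\[
\sigma:=\xi-\xi_0\in\R,\qquad Y(\sigma):=\int_0^\sigma\rho\,d\sigma' .
\]
The steering authority on the initial polhode is
\[
\alpha:=2|\rho'(E_0)|\int_0^{\Pi(E_0)}\|g(m)\|\,ds\in[c,C],
\]
where the integral is taken along the free motion.

\begin{lem}\label{lem:slow}
There is $c_0>0$ such that, for all sufficiently large $N$ and every admissible input, $\sigma$ increases strictly until it reaches $c_0N$.
With $r(\sigma):=1/N+\sigma^2/N^2$, the following hold for $0\le\sigma_1\le\sigma\le c_0N$.

(a) We have $|d\rho/d\sigma|\le C/N$ and
\begin{equation}\label{eq:shadow}
d\big(R,\;X_0Z(Y(\sigma))Q(\rho_0,\xi_0+\sigma)\big)\le C\sigma/N .
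\end{equation}

(b) We have $|\rho(\sigma)-\rho_0|\le\alpha\sigma/N+Cr(\sigma)$.

(c) If $\tau=u\nu(m)$ on $[\sigma_1,\sigma]$ with constant $u$, then
\[
\rho(\sigma)-\rho(\sigma_1)=u\alpha(\sigma-\sigma_1)/N+O(r(\sigma)),
\]
and $u\,d\rho/d\sigma\ge c/N$ there if $u=\pm1$.

Moreover, if the braking input is applied from $\sigma_1$ on, then $\rho$ stays constant, and \eqref{eq:shadow} holds with right-hand side $C\sigma_1/N$ until the body stops.
\end{lem}

\begin{proof}
By \eqref{eq:scaled}, $|h^2-N|\le2s$.
For $s\le N/4$ this gives $h^2\ge N/2$ and $\|v\|\le2/N$.
Since $dE/ds=2g^\top v$, the direction $m$ remains in a slightly larger band for $s\le cN$.
There the coordinates and $Q$ are smooth functions of $m$ with bounded derivatives, so \eqref{eq:scaled} and \eqref{eq:free} yield
\begin{gather*}
\frac{d\xi}{ds}=\frac1\Pi+O(\|v\|),\qquad
X^\top\frac{dX}{d\sigma}=2\pi\rho\,\hat e_3+O(\|v\|),\\
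\frac{d\rho}{ds}=\frac{2|\rho'(E)|\,\|g\|}{h^2}\,\nu^\top\tau .
\end{gather*}
These relations give the claim on $\sigma$ and both bounds on $d\rho/d\sigma$.
They also show that $XZ(-Y)$ and $\rho$ move at speed $O(\|v\|)$.
This proves \eqref{eq:shadow}.
It proves the last assertion as well, because $v=0$ during braking.

Let $\beta(\xi)>0$ be the value of $2\Pi|\rho'|\|g\|$ at $(\rho_0,\xi)$.
Both $\rho-\rho_0$ and $h^2/N-1$ are $O(\sigma/N)$, and therefore
\[
\frac{d\rho}{d\sigma}=\frac{\beta(\xi_0+\sigma)}{N}\,\nu^\top\tau+O\Big(\frac{1+\sigma}{N^2}\Big).
\]
The function $\beta$ is $1$-periodic with mean $\alpha$, so its integral over an interval of length $l$ is $\alpha l+O(1)$.
Integration gives (b) from $|\nu^\top\tau|\le1$, and (c) from $\nu^\top\tau=u$.
\end{proof}

\section{RESONANCE-LOCKING GOVERNOR ON $SO(3)$}

\subsection{Proposed Locking Mechanism}
Given a reduced fraction $p/q$, let $\Delta:=\rho_0-p/q$.
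\emph{Locking to $p/q$} means applying
\begin{equation}\label{eq:law}
\tau=\begin{cases}
-\sgn(\Delta)\,\nu(m) & \text{until } \rho(E)=p/q,\\
-m & \text{from then until } \omega=0,\\
0 & \text{afterwards}.
\end{cases}
\end{equation}
We call the first phase the capture.
The RLG locks to the last convergent of $\rho_0$ whose denominator is at most $T$.
By \eqref{eq:dirichlet},
\begin{equation}\label{eq:choice}
q\le T,\qquad q|\Delta|<1/T .
\end{equation}
The RLG needs only $\omega$, the quadrature \eqref{eq:rho}, and one continued-fraction expansion.
It uses neither $R$ nor $\mathcal C$, and its input is admissible by construction.

To describe the resulting motion, introduce the closed curves
\[
\mathcal O(\chi,\sigma):=X_0\,Z(\chi+p\sigma/q)\,Q(\rho_0,\xi_0+\sigma).
\]
This map is $q$-periodic in $\sigma$, and it is $1$-periodic and $2\pi$-Lipschitz in the phase $\chi$.
For any admissible input, \eqref{eq:shadow} reads
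\begin{equation}\label{eq:phase}
\begin{gathered}
d\big(R,\mathcal O(\chi(\sigma),\sigma)\big)\le C\sigma/N,\\
\chi(\sigma):=\int_0^\sigma(\rho-p/q)\,d\sigma' .
\end{gathered}
\end{equation}
By Lemma~\ref{lem:slow}, $\chi$ behaves like a double integrator with initial velocity $\Delta$ and acceleration limit $\alpha/N$.
Its stopping distance is $S:=N\Delta^2/(2\alpha)$.
We define the \emph{swept set}
\begin{equation}\label{eq:swept}
\Sigma:=\{\mathcal O(\sgn(\Delta)\chi,\sigma)\mid 0\le\chi\le S,\ \sigma\in\R\}.
\end{equation}
It is a closed ribbon on the initial torus, and it is the whole torus if $S\ge1/q$.

\begin{lem}\label{lem:lock}
Let $N$ be sufficiently large, and let $p/q$ be any reduced fraction with $|\Delta|\le1/T$.
Under \eqref{eq:law}, the capture ends at some $\sigma_*\le CN|\Delta|$, and $\dist(R(t),\Sigma)\le C|\Delta|$ for all $t\ge0$.
\end{lem}

\begin{proof}
We take $\Delta\ge0$; the other case differs only in signs.
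The bound on $\sigma_*$ follows from $d\rho/d\sigma\le-c/N$, since $CN\Delta\le CT^2<c_0N$.
For $\sigma\le\sigma_*$, Lemma~\ref{lem:slow}(c) gives
\[
0\le\chi(\sigma)\le\Delta\sigma-\frac{\alpha\sigma^2}{2N}+C\sigma_*r(\sigma_*)\le S+C\Delta(1+S).
\]
After the capture, $\chi$ is constant.
By Lemma~\ref{lem:slow}, the error in \eqref{eq:phase} is at most $C\sigma_*/N\le C\Delta$ throughout the motion.
If $S\le1$, then $\chi(\sigma)$ is within $C\Delta$ of $[0,S]$.
If $S>1$, then $\Sigma$ contains $\mathcal O(\chi,\sigma)$ for every $\chi$.
The claim follows in both cases.
\end{proof}

\subsection{Safety Analysis}
The main theorem states that, up to a small error, no input can avoid any part of $\Sigma$, and the RLG visits nothing else.

\begin{thm}\label{thm:main}
Let $\mathcal K$ be a compact set of regular directions.
There are constants $C$ and $N_0$, depending only on $J$ and $\mathcal K$, such that the following hold for every initial state with $m_0\in\mathcal K$ and $N\ge N_0$:

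(i) the RLG stops the body within $1+CN^{-1/3}$ times the unconstrained minimum time;

(ii) under the RLG, $R(t)$ stays within $CN^{-1/3}$ of $\Sigma$;

(iii) under every admissible input, $R(t)$ passes within $CN^{-1/3}$ of every point of $\Sigma$.

Consequently, for every $\mathcal C\subset SO(3)$, if some admissible input is safe with margin $2CN^{-1/3}$, then the RLG is safe and recovers the state.
\end{thm}

\begin{proof}
During the capture $h=\sqrt N$, so by Lemma~\ref{lem:lock} the capture lasts at most $C\sigma_*/\sqrt N\le C\sqrt N/T$ time units.
Braking then takes the minimum time $\sqrt N$.
This proves property (i).
Property (ii) follows from Lemma~\ref{lem:lock} and \eqref{eq:choice}.

We turn to property (iii), again with $\Delta\ge0$.
Fix an admissible input, let $\chi(\sigma)$ be its phase, and fix a point $\mathcal O(\bar\chi,\bar\sigma)$ with $0\le\bar\chi\le S$.
We first show that the motion nearly reaches the phase $\bar\chi$.
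Put $L:=N\Delta/\alpha$, and note that $L+q\le CT^2<c_0N$.
By Lemma~\ref{lem:slow}(b),
\[
\chi(L)\ge\Delta L-\frac{\alpha L^2}{2N}-CLr(L)\ge S-C\Delta(1+S).
\]
If $S\le2$, this gives $\chi(L)\ge S-C\Delta$.
If $S>2$, it gives $\chi(L)\ge1$ for large $N$.
Since $\chi$ is continuous and $\chi(0)=0$, in both cases there is $\sigma_1\in[0,L]$ with
\[
\nint{\chi(\sigma_1)-\bar\chi}\le C\Delta .
\]

We next show that the motion then travels once around the corresponding closed curve.
On $[\sigma_1,\sigma_1+q]$, Lemma~\ref{lem:slow}(a) gives
\[
|\rho-p/q|\le\Delta+C(L+q)/N\le C(\Delta+q/N).
\]
By \eqref{eq:choice}, the phase therefore varies on this interval by at most $C(q\Delta+q^2/N)\le C/T$.
The interval contains a point $\sigma_2\equiv\bar\sigma\pmod q$, and \eqref{eq:phase} yields
\[
d\big(R(\sigma_2),\mathcal O(\bar\chi,\bar\sigma)\big)\le C\Big(\frac{L+q}{N}+\Delta+\frac1T\Big)\le\frac CT .
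\]
This proves property (iii).
Finally, by (ii) and (iii), each attitude visited by the RLG is within $2CN^{-1/3}$ of an attitude visited under any given admissible input.
The last assertion follows.
\end{proof}

Theorem~\ref{thm:main} also gives an explicit two-sided test for viability.
The state is recoverable if the closed $CN^{-1/3}$-neighborhood of $\Sigma$ lies in $\mathcal C$.
It is not viable if some point of $\Sigma$ is farther than $CN^{-1/3}$ from $\mathcal C$.

\begin{rem}
An unknown additive disturbance torque of norm at most $\bar w<\tau_{\max}$ can be rejected by a standard sliding-mode inner loop.
Run the RLG on a copy of the model with initial rate $\omega_0$ and torque limit $\tau_{\max}-\bar w$, obtaining $(\omega_g,\tau_g)$.
Apply $\tau=\tau_g-\bar w\,\zeta/\|\zeta\|$ with $\zeta:=J(\omega-\omega_g)$, in the sense of Filippov.
On bounded time intervals, $\frac{d}{dt}\|\zeta\|^2$ is then at most a constant times $\|\zeta\|^2$.
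Hence $\zeta\equiv0$, and the body performs the motion of Theorem~\ref{thm:main} for the reduced torque limit.
\end{rem}

\subsection{Critical Spin Number}
We now determine the size of the viability kernel for the cone \eqref{eq:cone}.
On a component of the regular set, let
\[
f(\rho,\xi):=b^\top m=e_3^\top Q(\rho,\xi)b,\qquad z:=a^\top R_0m_0 .
\]
The initial torus contains an attitude with $Rb=a$ exactly when the equation $f(\rho_0,\cdot)=z$ has a root.
We call $(\rho_0,z)$ \emph{exposed} if this equation has a root and all its roots are simple.
Almost every exposed tumble enters the cone if it is left alone.
The exposed pairs form an open set.
By Sard's theorem this set is nonempty unless $f$ is constant on each polhode, that is, unless $J$ is axisymmetric about $b$.

An \emph{exposed family} is a compact rectangle of exposed pairs with nonempty interior.
For a given $N$, draw $R_0$ from the Haar measure and, independently, $m_0$ uniformly from $\uS^2$.
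Let $\Pb$ be this distribution conditioned on $m_0$ lying in the component and $(\rho_0,z)$ lying in the family.
In the rest of this section, constants may also depend on $b$ and the family, but not on $a$, $\theta$, or $N$.

\begin{thm}\label{thm:odds}
For every exposed family there are $c,C,\theta_0>0$ such that the following hold for $\theta\le\theta_0$ and $N\ge\theta^{-2}$, where $x:=(N\theta^3)^{1/2}$.

(i) The odds against viability satisfy
\[
cx\le\frac{\Pb(\text{not viable})}{\Pb(\text{viable})}\le Cx ,
\]
and the same is true with ``recoverable'' in place of ``viable.''

(ii) The RLG satisfies
\[
\Pb(\text{RLG unsafe}\mid\text{viable})\le
\begin{cases}Cx^{2/3}\log(2/x),&x\le1,\\ Cx^{-2/3},&x\ge1.\end{cases}
\]

(iii) Immediate braking satisfies
\[
\Pb(\text{braking safe}\mid\text{viable})\le CN^{-1/2}.
\]
\end{thm}

\begin{proof}
We begin by reducing the constraint to a condition on a circle.
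Put $w:=(\sqrt{1-z^2},0,z)^\top$.
Since the roots are simple, $|z|$ is bounded away from $1$ on the family.
Define $y\in\R/\Zi$ by $X_0^\top a=Z(-y)w$.
Before conditioning, $X_0$ is Haar distributed and independent of $m_0$.
Under $\Pb$, therefore, $y$ is uniform and independent of $(\rho_0,\xi_0,z)$, and the density of $\rho_0$ on its interval lies between $c$ and $C$.

Let $\xi_1,\dots,\xi_K$ be the roots; their number is constant on the family.
Define $y_k$ by $Q(\rho_0,\xi_k)b=Z(y_k)w$.
For all $Y$ and $\xi$,
\begin{multline}\label{eq:angle}
\angle\big(a,X_0Z(Y)Q(\rho_0,\xi)b\big)\\
\asymp\min_k\big(\nint{\xi-\xi_k}+\nint{y+y_k+Y}\big),
\end{multline}
where $\asymp$ means that the two sides agree up to a factor in $[c,C]$.
The upper bound is Lipschitz continuity.
For the lower bound, the components of the two vectors along $X_0e_3$ differ by $|f-z|\ge c\min_k\nint{\xi-\xi_k}$.
Moving $\xi$ to the nearest root $\xi_k$ thus increases the angle by at most a constant factor.
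There the two vectors lie on a common circle of radius $\sqrt{1-z^2}$, separated by $\nint{y+y_k+Y}$ turns.

For an integer $n\ge0$, let $\sigma_{k,n}\in[n-1,n)$ satisfy $\xi_0+\sigma_{k,n}\equiv\xi_k$, and put
\[
U_{k,n}:=y+y_k+\rho_0\sigma_{k,n}\pmod1 .
\]
Each $U_{k,n}$ is uniform and independent of $\rho_0$, and $U_{k,n'}-U_{k,n}=(n'-n)\rho_0$.
For every integer $j\ne0$, the variable $j\rho_0\bmod1$ has density at most $C$.
Hence $(U_{k,n},U_{k,n'})$ has joint density at most $C$ when $n\ne n'$, and
\begin{equation}\label{eq:union}
\Pb\big(\nint{j\rho_0}\le\delta\text{ for some }1\le j\le H\big)\le CH\delta .
\end{equation}
Finally, let $n_*:=(N\theta)^{1/2}$.
The hypotheses give
\[
n_*\ge\theta^{-1/2},\quad \theta n_*=x,\quad \theta T=x^{2/3},\quad T/N\le\theta .
\]

\emph{Step 1: unavoidable violations.}
By Lemma~\ref{lem:slow}(a), every admissible input gives $|Y(\sigma)-\rho_0\sigma|\le C\sigma^2/N$.
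Let $M:=\lfloor c_1n_*\rfloor$ with $c_1$ small.
By \eqref{eq:shadow} and \eqref{eq:angle}, at $\sigma=\sigma_{1,n}$ with $1\le n\le M$ we have $\angle(a,Rb)\le C\nint{U_{1,n}}+\theta/2$.
Let $F$ count the indices $1\le n\le M$ with $\nint{U_{1,n}}<c_1\theta$.
If $F>0$, the state is not viable.
We have $\Ex F\asymp x$, and the bound on joint densities gives $\Ex F^2\le C(x+x^2)$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:b1}
\Pb(\text{not viable})\ge\frac{(\Ex F)^2}{\Ex F^2}\ge\frac{cx}{1+x}.
\end{equation}

Next take $p'/q'$ from \eqref{eq:dirichlet} with $H=M$.
The points $U_{1,1},\dots,U_{1,q'}$ lie within $1/M\le1/q'$ of $q'$ equally spaced points, so one of them is within $2/q'$ of zero.
Thus $F=0$ forces $q'\le2/(c_1\theta)$.
Every viable state therefore has $\rho_0$ in the set
\[
G:=\{\rho\mid\nint{j\rho}\le1/M\text{ for some }1\le j\le2/(c_1\theta)\},
\]
and \eqref{eq:union} gives
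\begin{equation}\label{eq:b2}
\Pb(\text{viable})\le\Pb(\rho_0\in G)\le C/x .
\end{equation}
Immediate braking follows the free path exactly for at least $c_0N$ periods.
The same argument with $M=\lfloor c_0N\rfloor$ gives
\begin{equation}\label{eq:brake}
\Pb(\text{braking safe})\le C/(N\theta).
\end{equation}

\emph{Step 2: recovery near low resonances.}
Let $x\ge1$.
Consider the reduced fractions $p/q$ with $q\le c_2/\theta$ in the middle half of the interval of $\rho_0$, where $c_2$ is small.
If $\theta_0$ is small, there are at least $c\theta^{-2}$ of them.
They are at least $\theta^2/c_2^2$ apart, so the events $|\rho_0-p/q|\le\theta^2/x$ are disjoint and have total probability at least $c/x$.

On such an event, lock to $p/q$.
Since $\theta^2/x=(\theta/N)^{1/2}$, we have $|\Delta|\le\min\{\theta,1/T\}$ and $S\le C\theta$.
By Lemma~\ref{lem:lock}, the motion stays within $C\theta$ of the closed curve $\mathcal O(0,\cdot)$.
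By \eqref{eq:angle}, it is safe unless $\nint{y+y_k+p\sigma_{k,n}/q}\le C\theta$ for some $k$ and some $1\le n\le q$.
This excludes a set of $y$ of measure at most $Cq\theta$, which is at most $1/2$ for small $c_2$.
Hence $\Pb(\text{recoverable})\ge c/x$.

If $R(t)$ is an admissible motion and $0<\kappa\le1$, then $R(\kappa t)$ is one too, with the torque multiplied by $\kappa^2$.
So the probability of recoverability does not increase with $N$, and the case $x=1$ covers all $x\le1$.
In all cases,
\begin{equation}\label{eq:b3}
\Pb(\text{recoverable})\ge c/(1+x).
\end{equation}

\emph{Step 3: recovery for small $x$.}
We show that
\begin{equation}\label{eq:b4}
\Pb(\text{not recoverable})\le Cx/(1+x).
\end{equation}
We may assume that $x$ is smaller than a suitable constant.
The plan is to try a one-parameter family of inputs and to bound the measure of the unsafe parameters.

In this step, let $p/q$ be a fraction of least denominator for which $\Delta=\rho_0-p/q$ satisfies $|\Delta|\le T^{-2}$.
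If $q>H\ge1$, the fraction $p'/q'$ from \eqref{eq:dirichlet} is farther than $T^{-2}$ from $\rho_0$, so $q'<T^2/H$.
By \eqref{eq:union},
\begin{equation}\label{eq:tail}
\Pb(q>H)\le CT^2/H^2 .
\end{equation}

For $u\in[0,1]$, apply $\tau=u\nu(m)$ until $\sigma=T$, and then lock to $p/q$ from the state reached.
Let $D_u(\sigma)$ equal $\Delta+u\alpha\sigma/N$ on $[0,T]$, then approach zero at rate $\alpha/N$, and then remain zero.
By Lemma~\ref{lem:slow}(c), both $D_u$ and $\rho-p/q$ vanish beyond a deterministic integer $T_1\le CT$, and they differ by $O(r(T_1))=O(1/N)$.
Put $\chi_u(\sigma):=\int_0^\sigma D_u\,d\sigma'$, with $D_u:=\Delta$ for $\sigma<0$.
The attitude is then always within $CT/N\le C\theta$ of $\mathcal O(\chi_u(\sigma),\sigma)$.
By \eqref{eq:angle}, a violation requires
\begin{equation}\label{eq:block}
\nint{y+y_k+p\sigma_{k,n}/q+\chi_u(\sigma_{k,n})}\le C\theta
\end{equation}
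for some $k$ and some $n\ge0$.
In that case we say that $(k,n)$ \emph{blocks} $u$.

The function $D_u(\sigma)$ is nondecreasing in $u$ and $(\alpha/N)$-Lipschitz in $\sigma$.
Hence $|\chi_u(\sigma)-\Delta\sigma|\le C\sigma^2/N$ and, for $\sigma\ge0$ and $u'>u$,
\begin{equation}\label{eq:spread}
\chi_{u'}(\sigma)-\chi_u(\sigma)\ge c\,(u'-u)\min\{\sigma,T\}^2/N .
\end{equation}
Also $|\chi_u|\le C/T$ on $[0,\infty)$.
We distinguish three ranges of $n$.

If $n\le n_*$, blocking requires $\nint{U_{k,n}}\le C\theta$.
Outside an event of probability $C\theta n_*=Cx$, these indices block nothing.

If $n_*<n\le T_1$, blocking requires $\nint{U_{k,n}}\le Cn^2/N$, and by \eqref{eq:spread} the blocked values of $u$ have measure at most $C\theta N/n^2$.
The total blocked measure is at most $C\sum_kB_k$, where
\[
B_k:=\sum_{n_*<n\le T_1}\frac{\theta N}{n^2}\,\mathbf 1_{\{\nint{U_{k,n}}\le Cn^2/N\}} .
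\]
The bound on joint densities gives
\[
\Ex B_k^2\le C\sum_{n>n_*}\frac{\theta^2N}{n^2}+C(\theta T)^2\le C(x+x^{4/3}).
\]
By Markov's inequality, these indices block measure at most $1/3$, outside an event of probability $Cx$.

If $n>T_1$, condition \eqref{eq:block} puts $\chi_u(T_1)$ within $C\theta$ of one of $K$ translates of $q^{-1}\Zi$.
Since $|\chi_u|\le C/T$ and $\theta\le1/T$, at most $C(1+q/T)$ points of these translates matter.
By \eqref{eq:spread}, each of them blocks measure at most $C\theta T$.
The total is at most $C(x^{2/3}+\theta q)$, which is below $1/3$ unless $q>c/\theta$.
By \eqref{eq:tail}, the latter event has probability at most $Cx^{4/3}$.

Outside an event of probability $Cx$, some $u$ is therefore not blocked.
This proves \eqref{eq:b4}.
Recoverable states are viable, so \eqref{eq:b1}, \eqref{eq:b2}, \eqref{eq:b3}, and \eqref{eq:b4} give property (i).
Dividing \eqref{eq:brake} by \eqref{eq:b3} gives $C(1+x)/(N\theta)\le CN^{-1/2}$, which is property (iii).

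\emph{Step 4: the governor.}
Let $p/q$ again be the fraction used by the RLG.
The track $\Lambda:=\{R_0^\top R(t)b\mid t\ge0\}\subset\uS^2$ of the RLG depends only on $\omega_0$.
The RLG is unsafe exactly when $\dist(R_0^\top a,\Lambda)<\theta$.
Given $\omega_0$, the point $R_0^\top a$ has density at most $C$ on $\uS^2$.

Let $x\le1$.
By Lemma~\ref{lem:lock} and \eqref{eq:choice}, the capture contributes an arc of length at most $CT^2/q$ to $\Lambda$.
The rest of $\Lambda$ lies on a closed curve of length at most $Cq\le CT^2/q$.
So the $\theta$-neighborhood of $\Lambda$ has area at most $C\theta T^2/q$.
Moreover, $\Pb(q=j)\le\Pb(\nint{j\rho_0}\le1/T)\le C/T$.
It follows that
\[
\Pb(\text{RLG unsafe})\le\frac CT\sum_{j\le T}\min\Big\{1,\frac{\theta T^2}{j}\Big\}\le Cx^{2/3}\log\frac2x .
\]
Together with \eqref{eq:b3}, this is the first case of property (ii).

Let $x\ge1$.
If the state is viable and the RLG is unsafe, then $\rho_0\in G$ by Step~1, and Theorem~\ref{thm:main} gives
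\begin{equation}\label{eq:shell}
\theta-\delta\le\dist(R_0^\top a,\Lambda)<\theta,\qquad\delta:=C/T .
\end{equation}
We claim that the shell defined by \eqref{eq:shell} has area at most $C\delta/\theta$.
This is trivial if $\delta>\theta/2$.
Otherwise, write $\Lambda$ as a union of at most $C\theta^{-2}$ compact pieces of diameter at most $\theta/100$.
The shell of $\Lambda$ is covered by the shells of the pieces.
Along any geodesic ray issuing from a point of a piece, the distance to that piece grows at rate at least $1/2$ between radii $\theta/2$ and $2\theta$.
So the shell of each piece has area at most $C\theta\delta$, and the claim follows.

Since $\delta/\theta=Cx^{-2/3}$, the claim and \eqref{eq:b2} show that
\[
\Pb(\text{viable and RLG unsafe})\le Cx^{-1}x^{-2/3}.
\]
Division by \eqref{eq:b3} completes the proof of property (ii).
\end{proof}

\subsection{Sharpness of the Margin}
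A controller that is not told the constraints determines its input from the initial state alone.
The last theorem shows that every such controller needs a margin of order $N^{-1/3}$, even if it measures the attitude and faces only one cone.

\begin{thm}\label{thm:sharp}
Suppose that $J$ is not axisymmetric about $b$.
There are $\eta,c>0$ and a band such that, for every sufficiently large $N$, the following holds for a set of directions $m_0$ in the band of area at least $c$.
Let $\theta:=\eta N^{-1/3}$.
For every $R_0$ and every admissible input, there is $a\in\uS^2$ such that this input violates \eqref{eq:cone}, while another admissible input stops the body and is safe with margin $\theta$.
\end{thm}

\begin{proof}
Fix an exposed family, and keep the notation of the preceding proof.
Let $\eta\le1$ and $M:=\lfloor\kappa T\rfloor$.
For a large constant $C_1$, consider the condition
\begin{equation}\label{eq:sep}
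\nint{j\rho_0}>C_1M^2/N+\theta\qquad(1\le j\le M).
\end{equation}
By \eqref{eq:union}, it fails with probability at most $C(C_1\kappa^3+\kappa)$.
Fix $\kappa$ so that this is at most $1/4$.

By rotational invariance, recoverability depends only on $(\rho_0,\xi_0,z,y)$.
For large $N$, estimate \eqref{eq:b4} applies to the cone of half-angle $2\theta$, with $x=(2\eta)^{3/2}$.
By Markov's inequality, with probability at least $3/4$ the triple $(\rho_0,\xi_0,z)$ is such that the values of $y$ not recoverable for this cone have measure at most $C\eta^{3/2}$.
The triples that also satisfy \eqref{eq:sep} have probability at least $1/2$, so their directions $m_0$ fill area at least $c$.

Fix such a triple, any $R_0$, and any admissible input.
Let $a$ range over the circle $a(y):=X_0Z(-y)w$.
For $\sigma\le M+1$, estimate \eqref{eq:shadow} gives
\[
e_3^\top X_0^\top Rb=f(\rho_0,\xi_0+\sigma)+O(M/N).
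\]
The root $\xi_1$ is simple.
For each $2\le n\le M$, the left-hand side therefore equals $z$ at some $\sigma$ within $CM/N$ of $\sigma_{1,n}$.
At that instant $Rb=a(\bar y_n)$ for some $\bar y_n$, and Lemma~\ref{lem:slow}(a) gives
\[
\nint{\bar y_n+y_1+\rho_0\sigma_{1,n}}\le CM^2/N .
\]
This constant $C$ does not depend on $\kappa$, and we take $C_1\ge2C$.
By \eqref{eq:sep}, the points $\bar y_n$ are then more than $\theta$ apart.
The input violates \eqref{eq:cone} for $a=a(y)$ whenever $\nint{y-\bar y_n}<\theta/(2\pi)$ for some $n$.
These $y$ have measure $(M-1)\theta/\pi\ge\kappa\eta/(2\pi)$, which exceeds $C\eta^{3/2}$ if $\eta$ is small.
One of them is therefore recoverable for the cone of half-angle $2\theta$, and the recovering motion satisfies \eqref{eq:cone} with margin $\theta$.
\end{proof}

\section{ILLUSTRATIVE EXAMPLE}
The swept set can be evaluated by hand for an axisymmetric body.
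Let $J=\mathrm{diag}(1,1,1/2)$, $R_0=\exp(\vartheta\hat e_1)$, and $m_0=R_0^\top e_3$.
Then $\rho_0=1/\cos\vartheta$ and $\alpha=2\pi\rho_0^2\sqrt{\rho_0^2-1}$.
Take the cone with $a=e_2$, $b=e_1$, and $\theta=20^\circ$.
The initial torus contains an attitude with $Rb=a$, namely $Z(1/4)R_0$.

For $\rho_0=2$ the free motion is closed, with $\psi=2\varphi$.
Along it,
\[
a^\top Rb=\tfrac52\sin\varphi-3\sin^3\varphi\le5\sqrt{10}/18,
\]
so the instrument stays more than $28.5^\circ$ away from $a$.
Now let $\rho_0=2+\gamma N^{-1/2}$ with a fixed $\gamma>0$.
For large $N$, the RLG selects $p/q=2$.
As $N\to\infty$, the set $\Sigma$ tends to the ribbon obtained by turning the closed orbit about $e_3$ through the angle $\gamma^2/(8\sqrt3)$, which is about $4.14\,\gamma^2$ degrees.

For $\gamma=1$, this ribbon clears the cone by more than $4^\circ$, so the RLG is safe for all large $N$.
Immediate braking lets the phase drift through a number of turns of order $\sqrt N$, and it carries the instrument into the cone.
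For $\gamma=5$, the ribbon is more than $90^\circ$ wide and contains an attitude with $Rb=a$.
By Theorem~\ref{thm:main}(iii), no admissible input is then safe for large $N$.

\section{CONCLUSIONS}
This letter described the viability kernel of a fast tumbling rigid body, under arbitrary static attitude constraints, up to an angular margin of order $N^{-1/3}$.
A single optimization-free governor, which knows neither the attitude nor the constraints, attains the kernel up to this margin in asymptotically minimum time.
The order of the margin is optimal among controllers that are not told the constraints.
For a narrow cone and an exposed family, safe recovery changes from likely to unlikely when $N$ is of order $\theta^{-3}$.
The results assume an exactly known, non-spherical inertia and exact rate measurements.
The constants have not been evaluated, and they are shown to be uniform only on compact sets of regular momentum directions.
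Tumbles that approach a separatrix or a principal axis as $N$ grows are not covered.

\end{document}
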